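# Fixed-Rank Multi-Task Bandits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-task linear bandit, the $d$-dimensional parameters of $M$ tasks lie in an unknown $k$-dimensional subspace. Efficient algorithms exploit this structure under geometric or distributional conditions on the action sets. The known algorithm for general action sets relies on a fitting problem that is NP-hard already at rank one. We give an algorithm, WEDGE, that runs in polynomial time for every fixed rank. Each task may have an arbitrary fixed action set, or draw its sets from an arbitrary unknown distribution. No diversity or conditioning assumption is needed, and the tasks may be interleaved in any fixed order. With $T$ rounds per task and $M\ge q:=dk\binom dk$, the regret per task is $\tilde O(k\sqrt T+(q/M)^{1/4}\sqrt{dT}+d)$. The first term becomes $\sqrt{kT}$ for polynomially many actions. Thus, at fixed rank, polynomially many tasks suffice to match an agent that knows the subspace, up to logarithmic factors.

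## 1 INTRODUCTION

A *multi-task linear bandit* (Yang et al., 2021; Hu et al., 2021) is a collection of $M$ linear bandits whose parameters share a subspace $U\subset\mathbb R^d$ of dimension $k$. Solving the tasks separately for $T$ rounds each costs $\tilde O(Md\sqrt T)$ regret. An agent that knows $U$ pays only $\tilde O(Mk\sqrt T)$. We ask whether this saving can be obtained in polynomial time when the action sets are unrestricted.

For general action sets, Hu et al. (2021) obtain $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$ regret. Their estimator solves a form of weighted low-rank approximation, which is NP-hard at rank one (Gillis and Glineur, 2011). Later works point out this inefficiency and study ellipsoidal action sets instead (Yang et al., 2022; Duong et al., 2024). Three examples show why the general case matters.

**Regional catalogs:** Each store offers its own products and so measures its parameter only in certain directions. No single store may be able to identify even one vector of $U$.

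**Staggered deployment:** Tasks start at different times and receive different amounts of traffic. Early tasks need not span $U$, so the subspace cannot be learned once and then frozen.

**A common catalog:** Even identical action sets produce very different designs. To have $\sqrt T$ regret, each task must nearly stop sampling its poor actions, and these differ between tasks. The Gram matrices then become task-specific and badly conditioned.

In each example, a task sees $U$ through its own linear distortion. We handle this by working with the $k\times k$ minors of a basis of $U$. In these coordinates, membership of a vector in the distorted subspace is a linear constraint. We learn from these constraints without ever recovering $U$.

Our contributions are as follows. **1)** We give a closed-form online update that learns a shared low-rank structure from noisy, ill-conditioned measurements. **2)** We convert its output into a regularizer of effective dimension $\tilde O(k)$ for each task, and build a bandit algorithm around it. **3)** We bound the regret by the cost of learning the tasks when $U$ is known, plus a subspace cost that is sublinear in $M$ and a burn-in of $\tilde O(d)$ per task.

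To our knowledge, this is the first polynomial-time algorithm that improves on separate learning for all task-specific action sets, even when $k=1$. For large $M$ and $T$, it also improves the regret of Hu et al. (2021) in our setting by a factor of $\sqrt{d/k}$. The result has two main limits. The running time and the number of tasks needed grow with $\binom dk$, and the action sets cannot be chosen adversarially from round to round.

## 2 SETTING

We write $\|x\|_V^2=x^\top Vx$ and use $\preceq$ for the positive semi-definite order. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

### 2.1 Multi-Task Linear Bandit

Task $i\in\{1,\dots,M\}$ has an unknown parameter $\theta_i\in U$ with $\|\theta_i\|\le1$. The subspace $U$ is unknown and has known dimension $1\le k<d$. The parameters need not span it.

Task $i$ also has an unknown distribution $\mathcal D_i$ over nonempty subsets of the unit ball with at most $K$ elements. A fixed action set is the case where $\mathcal D_i$ is a point mass.

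There are $n\ge2$ rounds, and $n$ is known. The *schedule* $i_1,\dots,i_n$ is arbitrary, fixed in advance, and revealed online. In round $t$, the agent sees $i_t$ and an independent draw $\mathcal A_t\sim\mathcal D_{i_t}$. It takes $X_t\in\mathcal A_t$ and observes
$$Y_t=X_t^\top\theta_{i_t}+\xi_t,$$
where the $\xi_t\sim\mathcal N(0,1)$ are independent. Round-robin schedules model concurrent tasks, and consecutive blocks model lifelong learning.

### 2.2 Notion of Optimality

The regret is
$$\mathcal R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}x^\top\theta_{i_t}-X_t^\top\theta_{i_t}\Big).$$
Our bounds hold for every instance. We use the abbreviations
$$Q=\binom dk,\quad q=dkQ,\quad \bar k=\min\{k,1+\log K\},\quad \bar d=\min\{d,1+\log K\},\quad \iota=\log(2n).$$

## 3 ALGORITHM

WEDGE keeps one $Q\times Q$ matrix $\Psi$ that all tasks share. Each task also keeps its own reward estimate $f$ and proceeds in epochs of doubling length, counted in its own rounds.

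Given an action set $\mathcal A$, a *greedy* action maximizes $f$ on $\mathcal A$. The estimated gap and sampling weight of $x\in\mathcal A$ are
$$g(x)=\max_{x'\in\mathcal A}f(x')-f(x),\qquad \omega(x)=\frac{\varepsilon}{\varepsilon+g(x)}.$$

To *record* an action $x$ with reward $Y$ in a pair $(V,h)$ is to add $xx^\top$ to $V$ and $Yx$ to $h$. A *step for $(V,h)$* selects the $x\in\mathcal A$ that maximizes $\omega(x)\|x\|^2_{V^{-1}}$. With probability $\omega(x)$, it takes $x$ and records it. Otherwise it takes a greedy action and discards the reward. We say that $G$ *covers* $\mathcal A$ if $\|x\|_{G^{-1}}\le1$ for all $x\in\mathcal A$.

The parameters are
$$\lambda=\frac1n,\qquad \eta=\frac1d\min\Big\{\frac1{40},\sqrt{\frac qM}\Big\},\qquad \beta=1+\sqrt{2\bar d}+\sqrt{2\log n},$$
and $\varepsilon$ is set in Theorem 1.

**Algorithm 1 (WEDGE).** Initialize $\Psi=I_Q$. Each task starts with $f=0$ and runs the following epoch for $N=1,2,4,\dots$

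1. **Probe ($N$ rounds).** Start from $(G,h)=(\lambda I_d,0)$. If $G$ covers the action set, take a step for $(G,h)$. Otherwise take an action with $\|x\|_{G^{-1}}>1$ and record it. We call such a round *forced*.
2. **Exchange.** Factor $G=F^\top F$. Compute $\Pi$ from the current $\Psi$ by (2). Then update $\Psi$ by (3).
3. **Fit ($N$ rounds).** Start from $(W,h')=(W_0,0)$, with $W_0$ from (4). If $G$ covers the action set, take a step for $(W,h')$. Otherwise take a greedy action and discard the reward.
4. **Estimate.** Define the new $f(x)$ by clipping $x^\top W^{-1}h'$ to the interval $x^\top G^{-1}h\pm\beta\|x\|_{G^{-1}}$, and then to $[-1,1]$.

The rewards of a probe or a fit are not used until that stage ends.

### 3.1 Shared Update

The exterior power $\Lambda^k\mathbb R^d$ is a Euclidean space of dimension $Q$. A subspace with basis $v_1,\dots,v_k$ is represented in it by $v_1\wedge\dots\wedge v_k$, the vector of $k\times k$ minors of the basis. A matrix $F$ acts on it through its matrix of $k\times k$ minors $F^{\wedge k}$, which satisfies
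$$F^{\wedge k}(v_1\wedge\dots\wedge v_k)=Fv_1\wedge\dots\wedge Fv_k.$$

Let $\mathcal L$ be the linear map from symmetric $d\times d$ matrices to symmetric $Q\times Q$ matrices such that
$$\psi^\top\mathcal L(zz^\top)\psi=\|z\wedge\psi\|^2\qquad\text{for all } z\in\mathbb R^d,\ \psi\in\Lambda^k\mathbb R^d .$$
An exchange first computes
$$R=F^{\wedge k},\qquad Z=\operatorname{tr}(R\Psi^{-1}R^\top),\qquad \Omega=R\Psi^{-1}R^\top/Z. \tag{1}$$
It returns to the task the symmetric $d\times d$ matrix $\Pi$ defined by
$$z^\top\Pi z=\operatorname{tr}\big(\Omega\,\mathcal L(zz^\top)\big). \tag{2}$$
With $\hat z=F^{-\top}h$ and its noise covariance $C=I_d-\lambda F^{-\top}F^{-1}$, it then updates
$$\Psi\leftarrow\Psi+\frac\eta Z\,R^\top\mathcal L(\hat z\hat z^\top-C)\,R. \tag{3}$$

**Proposition 1.** *The matrix $\Psi$ stays positive definite. In every exchange, $0\preceq\Pi\preceq I_d$ and $\operatorname{tr}(I_d-\Pi)=k$.*

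To interpret $\Pi$, let $u$ represent $U$. If $\Psi^{-1}$ were $uu^\top$, then $\Pi$ would be the projection onto the orthogonal complement of $FU$. In general, $\Psi^{-1}$ corresponds to no subspace. Proposition 1 shows that $\Pi$ still leaves only about $k$ directions unpenalized. It is proved in Appendix B.

### 3.2 Task Regularizer

The fit uses the regularizer
$$W_0=I_d+\frac dk\,F^\top\Pi F. \tag{4}$$
For a task with parameter $\theta$, define the *loss* of the exchange as $\ell=\|F\theta\|_\Pi^2$.

**Proposition 2.** *We have $\|\theta\|^2_{W_0}\le1+(d/k)\ell$ and*
$$W_0^{-1}\preceq\Sigma+\frac{2k}{d}\,G^{-1},$$
*where $0\preceq\Sigma\preceq2n^2I_d$ and $\operatorname{rank}\Sigma\le2k$.*

Read as a prior covariance, $W_0^{-1}$ is bounded by a wide low-rank effect plus a narrow task-specific deviation. Each part costs $\tilde O(k)$ to learn. The loss $\ell$ measures how well this prior fits the task. Proposition 2 is proved in Appendix C.

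### 3.3 Computational Complexity

We count arithmetic operations. A round costs $O(Kd^2)$, using rank-one updates of the inverses. An exchange computes $Q^2$ minors and a constant number of $Q\times Q$ products and inverses, for a cost of $O(k^2Q^3)$. Each task makes $O(\iota)$ exchanges. The total time is therefore
$$O(nKd^2+M\iota k^2Q^3),$$
which is polynomial for fixed $k$ because $Q\le d^k$.

## 4 ANALYSIS

We state the regret bound, compare it with agents that have more or less information, and outline its proof.

### 4.1 Main Result

**Theorem 1.** *Let*
$$\mathcal R^{\mathrm T}=Mk\bar k,\qquad \mathcal R^{\mathrm S}=d\min\big\{M\bar d,\ q+\sqrt{qM}\big\},$$
*and run WEDGE with $\varepsilon=\sqrt{\iota^3(\mathcal R^{\mathrm T}+\mathcal R^{\mathrm S})/n}$. For every instance and schedule in Section 2,*
$$\mathcal R(n)\lesssim\sqrt{n\iota^3\,(\mathcal R^{\mathrm T}+\mathcal R^{\mathrm S})}+Md\iota^2 .$$

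The term $\mathcal R^{\mathrm T}$ accounts for $M$ regressions in $k$ dimensions. The term $\mathcal R^{\mathrm S}$ accounts for the unknown subspace. When $n=MT$ and $M\ge q$, the theorem gives
$$\frac{\mathcal R(MT)}M=\tilde O\Big(\sqrt{k\bar kT}+\Big(\frac qM\Big)^{1/4}\sqrt{dT}+d\Big). \tag{5}$$
No eigenvalue of a design or of the task parameters appears in the bound.

### 4.2 Benefits of Structure

*Known subspace.* If $M\ge d^2q$ and $T\ge d^2$, then (5) is $\tilde O(\sqrt{k\bar kT})$. An agent that is told $U$ still pays $\Omega(\sqrt{kT})$ per task on some action sets of size $O(k)$, and $\Omega(k\sqrt T)$ on some of size $2^k$ (Lattimore and Szepesvári, 2020, Chapters 15 and 24). WEDGE matches both rates up to logarithmic factors.

*Unlimited computation.* If $M\ge q$ and $T\ge d$, then (5) is at most the $\tilde O(\sqrt{dkT})$ per-task regret of Hu et al. (2021). It is smaller by a factor of $\sqrt{d/\bar k}$ in the regime above. Their bound can be better when $M<q$.

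*No sharing.* For every $M$, we have $\mathcal R^{\mathrm T}+\mathcal R^{\mathrm S}\le2Md\bar d$. So for $T\ge d$, our bound never exceeds the $\tilde O(M\sqrt{d\bar dT})$ rate of separate learning.

### 4.3 Sketch of the Regret Proof

The main step is a guarantee for the shared update. Number the exchanges $m=1,\dots,B$ in the order in which they occur. Both $B$ and this order are determined by the schedule.

**Theorem 2.** *The losses of the exchanges satisfy*
$$\sum_{m=1}^B\mathbb E\min\{\ell_m,d\}\lesssim\iota\big(q+\sqrt{qM}\big).$$

Since $F\theta\in FU$, we have $F\theta\wedge Ru=0$. Hence (3) leaves $u^\top\Psi u$ almost unchanged in expectation. This keeps the normalizer $Z$ from becoming too small, and so caps $\log\det\Psi$ at $O(kQ\iota)$. On the other hand, an exchange with loss $\ell\le1/\eta$ raises $\log\det\Psi$ by order $\eta\ell$ in expectation, less a noise term of order $\eta^2d$. The condition number of $F$ enters only inside a logarithm.

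Proposition 2 then shows that an epoch with stages of length $N$ has gap-weighted squared error $\tilde O((k\bar k+d\min\{\ell,\bar d\})/N)$. The weights $\omega$ turn this into a regret bound without requiring the agent to know $\ell$. Full proofs are in Appendices B and C.

## 5 RELATED WORK

Yang et al. (2021) introduced linear bandits with a shared representation. For ellipsoidal action sets and diverse tasks, efficient algorithms are given by Yang et al. (2021, 2022) and Qin et al. (2022). The best of these rates is $\tilde O(Mk\sqrt T+d\sqrt{kMT})$. Cella et al. (2023) and Lin et al. (2024) obtain efficient methods under distributional conditions on the contexts, and Lin and Moothedath (2026) combine representation learning with upper confidence bounds.

Duong et al. (2024) remove task diversity for sequential tasks on ellipsoids. Duong et al. (2026) develop efficient algorithms for the sequential problem that match the unit-ball lower bound for large $M$. Under their own assumptions, such methods can need far fewer tasks than ours.

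The closest work is Hu et al. (2021), who allow adversarial action sets and sub-Gaussian noise. Lu et al. (2022) extend their optimistic approach to general representation classes. Hu et al. conjecture that their $M\sqrt{dkT}$ term is tight. Theorem 1 shows that it is not tight in our setting, even among polynomial-time algorithms. We make no claim about adversarial action sets.

We use several known techniques. The weights $\omega$ are a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), and our recursion across epochs follows the approach of Simchi-Levi and Xu (2022). Reward-free uncertainty sampling for stochastic contexts appears in Zanette et al. (2021). Splitting a covariance into shared and local parts, and paying a log-determinant for each, is the device used for hierarchical and mixed-effect bandits by Hong et al. (2022) and Aouali et al. (2023). We use it in Lemma 6, with a covariance that is learned.

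The shared update also has precedents. Linearizing a rank constraint through minors is standard for the MinRank problem (Bardet et al., 2020). The bounds on $\Pi$ are the classical constraints on one-particle density matrices (Coleman, 1963), and capped matrices of this kind are used in online PCA (Warmuth and Kuzmin, 2008). Dividing by $Z$ resembles the scale-free normalizations of Tyler (1987) and Forster (2002).

## 6 CONCLUSIONS

At every fixed rank, a shared representation can be exploited in polynomial time on arbitrary task-specific action sets. Given polynomially many tasks and rounds, the regret is that of an agent who knows the representation, up to logarithmic factors. We do not know whether $\binom dk$ can be replaced by a polynomial in both $d$ and $k$, and we do not claim that $\mathcal R^{\mathrm S}$ is optimal. Efficient learning with adversarial action sets also remains open.

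# Supplementary Materials

## ORGANIZATION

Appendix A collects standard facts. Appendix B analyzes the shared update and proves Proposition 1 and Theorem 2. Appendix C proves Proposition 2 and Theorem 1. Appendix D treats parameters that lie only near a common subspace.

## A PRELIMINARIES

Let $E_a\psi=e_a\wedge\psi$, where $e_a$ is the $a$-th standard basis vector. Explicitly, $\mathcal L(S)=\sum_{a,b}S_{ab}E_a^\top E_b$.

**Lemma 1.**

(a) *$0\preceq\mathcal L(zz^\top)\preceq\|z\|^2I_Q$ and $\mathcal L(I_d)=(d-k)I_Q$. In particular, $\mathcal L$ preserves $\preceq$, and $\|z\wedge\psi\|\le\|z\|\|\psi\|$.*

(b) *If $\psi$ represents the subspace $V$, then $\|z\wedge\psi\|=\|\psi\|\operatorname{dist}(z,V)$.*

(c) *The singular values of $F^{\wedge k}$ are the products of $k$ singular values of $F$ with distinct indices.*

*Proof.* For an orthonormal basis $v_1,\dots,v_d$, the wedges $v_S$ over $k$-element sets $S$ form an orthonormal basis of $\Lambda^k\mathbb R^d$. The vector $v_j\wedge v_S$ is zero if $j\in S$, and is $\pm v_{S\cup\{j\}}$ otherwise. So $\mathcal L(v_jv_j^\top)$ is the projection onto the span of $\{v_S:j\notin S\}$. Taking $v_1$ parallel to $z$ gives the first claim of (a), and summing over $j$ gives the second. For (b), let $v_1,\dots,v_k$ span $V$. For (c), use the singular vectors of $F$. ∎

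**Lemma 2.** *Let $v_1,\dots,v_N\in[0,1]$ be an adapted sequence with conditional means $\bar v_s$. Each of the following holds with probability at least $1-1/n$:*
$$\sum_s\bar v_s\le2\sum_sv_s+2\log n,\qquad \sum_sv_s\le2\sum_s\bar v_s+\log n .$$

*Proof.* On $[0,1]$, we have $e^{-v}\le1-v/2$ and $e^v\le1+2v$. So $\exp\sum_s(\bar v_s/2-v_s)$ and $\exp\sum_s(v_s-2\bar v_s)$ have mean at most one. Apply Markov's inequality. ∎

**Lemma 3.** *Fix $V_0\succ0$, vectors $x_1,\dots,x_N$, and a set $\mathcal A$ of at most $K$ vectors. Let $V_s=V_{s-1}+x_sx_s^\top$, $V=V_N$, and $D=\log(\det V/\det V_0)$.*

(a) *$\sum_s\min\{1,\|x_s\|^2_{V_{s-1}^{-1}}\}\le2D$.*

(b) *Let $h=\sum_sx_s(x_s^\top\theta+\xi_s)$, with independent standard Gaussian $\xi_s$. With probability at least $1-1/n$, every $x\in\mathcal A$ satisfies*
$$|x^\top(V^{-1}h-\theta)|\le\|x\|_{V^{-1}}\Big(\|\theta\|_{V_0}+\sqrt{2\min\{d,D,1+\log K\}}+\sqrt{2\log n}\Big).$$

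*Proof.* Part (a) is the elliptical potential lemma (Abbasi-Yadkori et al., 2011). It follows from $\min\{1,a\}\le2\log(1+a)$ and the matrix determinant lemma.

For (b), write $V^{-1}h-\theta=V^{-1/2}\nu-V^{-1}V_0\theta$, where $\nu=V^{-1/2}\sum_sx_s\xi_s$. Since $V\succeq V_0$, the second term contributes at most $\|x\|_{V^{-1}}\|\theta\|_{V_0}$. The vector $\nu$ is centered Gaussian with covariance $I_d-V^{-1/2}V_0V^{-1/2}\preceq I_d$. The trace of this covariance is at most $\min\{d,D\}$, because $1-a\le-\log a$. Now use Gaussian concentration of $\|\nu\|$ or a union bound over $\mathcal A$, whichever gives the smaller bound. ∎

## B PROOFS FOR THE SHARED UPDATE

### B.1 Proof of Proposition 1

Suppose that $\Psi\succ0$ before an exchange. Then $\Omega\succeq0$ and $\operatorname{tr}\Omega=1$. By Lemma 1(a), $0\le z^\top\Pi z\le\|z\|^2$ and $\operatorname{tr}\Pi=\operatorname{tr}(\Omega\mathcal L(I_d))=d-k$.

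Let $J=R\Psi^{-1/2}/\sqrt Z$, so that $JJ^\top=\Omega$ and $\|J\|_F=1$. The updated matrix is
$$\Psi^{1/2}(I_Q+\eta H)\Psi^{1/2},\qquad H=H_+-H_-, \tag{6}$$
where $H_+=J^\top\mathcal L(\hat z\hat z^\top)J$ and $H_-=J^\top\mathcal L(C)J$. Since $G\succeq\lambda I_d$, we have $0\preceq C\preceq I_d$. Thus $H_\pm\succeq0$, with
$$\operatorname{tr}H_+=\hat z^\top\Pi\hat z,\qquad \operatorname{tr}H_-\le d. \tag{7}$$
As $\eta d\le1/40$, we get $\eta H\succeq-I_Q/40$. The updated matrix is therefore positive definite. ∎

### B.2 One Exchange

Fix an exchange made by a task with parameter $\theta$. Let $\mathbb E'$ denote expectation conditional on all randomness so far, except the noise in the rewards recorded during this probe. Those rewards have not influenced any decision of any task. So $\Psi$, $G$, and $\Pi$ are fixed under $\mathbb E'$, and
$$\hat z\sim\mathcal N(\mu,C),\qquad \mu=F^{-\top}(G-\lambda I_d)\theta=F\theta-\lambda F^{-\top}\theta .$$
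From $\lambda I_d\preceq G\preceq(\lambda+N)I_d$ and $N\le n$, we get
$$\|\mu-F\theta\|^2\le\lambda,\qquad \|\mu\|^2\le n. \tag{8}$$
Let $\tilde\ell=\mu^\top\Pi\mu$. By (8) and $\Pi\preceq I_d$, we have $\ell\le2\tilde\ell+2\lambda$.

**Lemma 4.** $\ \mathbb E'\log\det(I_Q+\eta H)\ge\frac1{20}\min\{\eta\tilde\ell,1\}-2\eta^2d$.

*Proof.* We first compute moments. The mean $\mathbb E'H=J^\top\mathcal L(\mu\mu^\top)J$ is positive semi-definite with trace $\tilde\ell$. Hence its Frobenius norm is at most $\tilde\ell$.

Let $J_a$ denote the columns of $J$. Then
$$\sum_a\|J_a\|^2=1,\qquad \sum_a\|\mu\wedge J_a\|^2=\tilde\ell.$$
Up to an additive constant, the entry $H_{ab}$ equals $\langle\hat z\wedge J_a,\hat z\wedge J_b\rangle$. Write this quadratic form as $\hat z^\top\Phi\hat z$, with $\Phi$ a symmetric $d\times d$ matrix. Lemma 1(a) gives
$$\|\Phi\|_{\mathrm{op}}\le\|J_a\|\|J_b\|,\qquad \|\Phi\mu\|\le\tfrac12\big(\|J_a\|\,\|\mu\wedge J_b\|+\|\mu\wedge J_a\|\,\|J_b\|\big).$$
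The variance of a Gaussian quadratic form is
$$2\operatorname{tr}(\Phi C\Phi C)+4\mu^\top\Phi C\Phi\mu\le2d\|\Phi\|_{\mathrm{op}}^2+4\|\Phi\mu\|^2 .$$
Summing over $a$ and $b$, and adding the squared mean, yields
$$\mathbb E'\|H\|_F^2\le\tilde\ell^2+4\tilde\ell+2d .$$

*Case $\eta\tilde\ell\le1/4$.* The eigenvalues of $\eta H$ are at least $-1/2$, and $\log(1+a)\ge a-a^2$ in that range. Therefore
$$\mathbb E'\log\det(I_Q+\eta H)\ge\eta\tilde\ell-\eta^2(\tilde\ell^2+4\tilde\ell+2d)\ge\tfrac12\eta\tilde\ell-2\eta^2d .$$

*Case $\eta\tilde\ell>1/4$.* Since $(I_Q-\eta H_-)^{-1}\succeq I_Q$,
$$\det(I_Q+\eta H)\ge\det(I_Q-\eta H_-)\det(I_Q+\eta H_+)\ge e^{-2\eta d}\,(1+\eta\hat z^\top\Pi\hat z),$$
where the last step uses (7). We also have $\hat z^\top\Pi\hat z\ge\tilde\ell+2\mu^\top\Pi(\hat z-\mu)$, which is at least $\tilde\ell$ with probability at least $1/2$. The expected logarithm is thus at least $\frac12\log\frac54-\frac1{20}\ge\frac1{20}$. ∎

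### B.3 Proof of Theorem 2

Let $\Psi_m$ be the shared matrix before exchange $m$, and let $\Psi_{B+1}$ be its final value. Note that $B\le n$ and $B\lesssim M\iota$.

**Lemma 5.** $\ \mathbb E\log\det\Psi_{B+1}\lesssim kQ\iota$.

*Proof.* Let $u$ be a unit vector that represents $U$, and let $\alpha_m=u^\top\Psi_mu$. The Cauchy–Schwarz inequality gives $uu^\top\preceq\alpha_m\Psi_m^{-1}$. So in exchange $m$,
$$\|Ru\|^2\le\alpha_mZ. \tag{9}$$
The vector $Ru$ represents $FU$, which contains $F\theta$. By Lemma 1(b), (8), and (9),
$$\mathbb E'\alpha_{m+1}=\alpha_m+\frac\eta Z\|Ru\|^2\operatorname{dist}(\mu,FU)^2\le(1+\eta\lambda)\alpha_m. \tag{10}$$
Since $\alpha_1=1$ and $\eta\lambda B\le1$, taking expectations gives $\mathbb E\alpha_m\le e$ for all $m$.

The condition number of $G$ is at most $2n^2$. By Lemma 1(c), $\|R\|^2_{\mathrm{op}}\le(2n^2)^k\|Ru\|^2$. Lemma 1(a), (8), and (9) now give
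$$\mathbb E'\operatorname{tr}\Psi_{m+1}-\operatorname{tr}\Psi_m\le\frac\eta Z\,\|\mu\|^2Q\|R\|_{\mathrm{op}}^2\le nQ(2n^2)^k\alpha_m .$$
Hence $\mathbb E\operatorname{tr}\Psi_{B+1}\le Q(1+en^2(2n^2)^k)$. The claim follows from $\log\det\Psi\le Q\log(\operatorname{tr}\Psi/Q)$ and Jensen's inequality. ∎

By (6), exchange $m$ changes $\log\det\Psi$ by $\log\det(I_Q+\eta H)$. Sum Lemma 4 over the exchanges and apply Lemma 5 to get
$$\sum_m\mathbb E\min\{\tilde\ell_m,1/\eta\}\lesssim\frac{kQ\iota}{\eta}+\eta dM\iota\lesssim\iota\big(q+\sqrt{qM}\big).$$
Finally, $d\le1/\eta$ implies $\min\{\ell_m,d\}\le2\min\{\tilde\ell_m,1/\eta\}+2\lambda$, and $\lambda B\le1$. This proves Theorem 2. ∎

## C REGRET PROOFS

### C.1 Proof of Proposition 2

The first claim follows from (4) and $\|\theta\|\le1$.

Let $P$ be the projection onto the eigenvectors of $\Pi$ with eigenvalue below $1/2$. By Proposition 1, $P$ has rank at most $2k$. Since $F^\top F\preceq2nI_d$, we have $W_0\succeq F^\top\big(\frac1{2n}I_d+\frac dk\Pi\big)F$. Inverting gives
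$$W_0^{-1}\preceq F^{-1}\Big(2nP+\frac{2k}dI_d\Big)F^{-\top}.$$
Take $\Sigma=2nF^{-1}PF^{-\top}$ and use $F^{-1}F^{-\top}=G^{-1}\preceq nI_d$. ∎

### C.2 One Epoch

Fix a completed epoch of task $i$ with stage length $N$. Write $\theta=\theta_i$. Let $f$ be the estimate used during the epoch, which determines $g$ and $\omega$, and let $f'$ be the new estimate.

We define two widths of an action set $\mathcal A$. If $G$ covers $\mathcal A$, let
$$w_1(\mathcal A,G)=\max_{x\in\mathcal A}\omega(x)\|x\|^2_{G^{-1}},\qquad w_2(\mathcal A,W)=\max_{x\in\mathcal A}\omega(x)\|x\|^2_{W^{-1}} .$$
Otherwise let $w_1=1$ and $w_2=0$. In $w_2$, coverage always refers to the final $G$ of the probe. Both widths lie in $[0,1]$, since $W\succeq I_d$, and both are nonincreasing in their matrix argument. Let $\bar w_1(G)$ and $\bar w_2(W)$ be their means over $\mathcal A\sim\mathcal D_i$.

**Lemma 6.** *With probability at least $1-3/n$, the final matrices satisfy*
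$$N\bar w_1(G)\lesssim d\iota,\qquad \log\frac{\det W}{\det W_0}\lesssim k\iota,\qquad N\bar w_2(W)\lesssim k\iota .$$

*Proof.* In round $s$ of the probe, let $v_s=\min\{1,\|x\|^2_{G_{s-1}^{-1}}\}$ if an action $x$ is recorded, and $v_s=0$ otherwise. Its conditional mean is $\bar w_1(G_{s-1})\ge\bar w_1(G)$. By Lemma 3(a), $\sum_sv_s\le2d\log(1+n^2)$. Lemma 2 gives the first claim.

Next, let $X$ be the matrix whose rows are the actions recorded in the fit. These actions come from covered sets, so each round adds at most $1$ to $\operatorname{tr}(XG^{-1}X^\top)$. A selected action $x$ is recorded with probability $\omega(x)$, so each round adds at most $\bar w_1(G)$ in conditional mean. By Lemma 2 and the first claim,
$$\operatorname{tr}(XG^{-1}X^\top)\lesssim d\iota.$$
For $S,S'\succeq0$, concavity gives $\log\det(I+S+S')\le\log\det(I+S)+\operatorname{tr}S'$. Together with Proposition 2, this yields
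$$\begin{aligned}
\log\frac{\det W}{\det W_0}&=\log\det(I+XW_0^{-1}X^\top)\\
&\le\log\det(I+X\Sigma X^\top)+\frac{2k}d\operatorname{tr}(XG^{-1}X^\top).
\end{aligned}$$
The first term is at most $2k\log(1+2n^3)$, and the second is $O(k\iota)$. This proves the second claim.

The third claim follows by applying the argument for the first claim to $W$, with this bound on the log-determinant. ∎

For a fresh draw $\mathcal A\sim\mathcal D_i$, define the weighted error
$$\rho^2=\max_{x\in\mathcal A}\omega(x)\big(f'(x)-x^\top\theta\big)^2 .$$

**Lemma 7.** *Let $\ell$ be the loss of this epoch's exchange. Then*
$$N\,\mathbb E\min\Big\{1,\frac{\rho^2}\varepsilon\Big\}\lesssim\frac{\iota^2}\varepsilon\Big(k\bar k+d\,\mathbb E\min\{\ell,\bar d\}\Big)+d\iota .$$

*Proof.* Within each stage, the recorded actions do not depend on that stage's reward noise. So Lemma 3(b) applies to each stage, conditional on its regularizer, its recorded actions, and $\mathcal A$.

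Combine it with Proposition 2 and Lemma 6. Outside an event of probability at most $5/n$, the conclusions of Lemma 6 hold, and all $x\in\mathcal A$ satisfy
$$|x^\top(G^{-1}h-\theta)|\le\beta\|x\|_{G^{-1}},\qquad |x^\top(W^{-1}h'-\theta)|^2\lesssim\Big(\bar k\iota+\frac dk\ell\Big)\|x\|^2_{W^{-1}} .$$
Both clipping intervals then contain $x^\top\theta$. So the error of $f'(x)$ is at most that of $x^\top W^{-1}h'$. It is also at most $2\beta\|x\|_{G^{-1}}$, where $\beta^2\lesssim\bar d\iota$. If $G$ covers $\mathcal A$, it follows that
$$\rho^2\lesssim\min\Big\{\Big(\bar k\iota+\frac dk\ell\Big)w_2(\mathcal A,W),\ \ \bar d\iota\,w_1(\mathcal A,G)\Big\}.$$

On the event of Lemma 6, the mean of the right side over $\mathcal A$ is at most a constant times
$$\frac{\iota^2}N\min\{k\bar k+d\ell,\ d\bar d\}\le\frac{\iota^2}N\big(k\bar k+d\min\{\ell,\bar d\}\big).$$
On the same event, $\mathcal A$ is uncovered with probability at most $\bar w_1(G)\lesssim d\iota/N$. On uncovered sets and on the failure event, bound $\min\{1,\rho^2/\varepsilon\}$ by $1$. Since $5/n\le5/N$, the claim follows. ∎

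### C.3 From Estimation Error to Regret

For an action set $\mathcal A$, let $\Delta(x)=\max_{x'\in\mathcal A}x'^\top\theta-x^\top\theta$ be the true gap. Define
$$r=\max_{x\in\mathcal A}\big(|f(x)-x^\top\theta|-\Delta(x)/4\big)_+ ,$$
and define $r'$ in the same way from $f'$.

**Lemma 8.** *For all $x\in\mathcal A$,*
$$\tfrac34\Delta(x)-2r\le g(x)\le\tfrac54\Delta(x)+2r. \tag{11}$$
*Moreover,*
$$r'\le\frac\varepsilon{32}+\frac r{16}+8\min\Big\{1,\frac{\rho^2}\varepsilon\Big\}. \tag{12}$$

*Proof.* By definition, $|f(x)-x^\top\theta|\le r+\Delta(x)/4$. For an optimal action $x_*$,
$$g(x)\ge f(x_*)-f(x)\ge\tfrac34\Delta(x)-2r.$$
For a greedy action $\hat x$,
$$g(x)=f(\hat x)-f(x)\le\tfrac54\Delta(x)-\tfrac34\Delta(\hat x)+2r .$$
This proves (11). Next, the inequality of arithmetic and geometric means gives
$$|f'(x)-x^\top\theta|\le\rho\sqrt{\frac{\varepsilon+g(x)}\varepsilon}\le\frac{8\rho^2}\varepsilon+\frac{\varepsilon+g(x)}{32}.$$
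Insert the upper bound in (11) and subtract $\Delta(x)/4$. This gives (12) when $\rho^2\le\varepsilon$. Otherwise (12) holds because $r'\le2$. ∎

### C.4 Proof of Theorem 1

Each forced round at least doubles $\det G$. An epoch therefore has at most $d\log_2(1+n^2)$ forced rounds, each with regret at most $2$. There are $O(M\iota)$ epochs, so forced rounds cost $O(Md\iota^2)$ in total.

In any other round, the agent takes a greedy action, or takes a selected action $x$ with probability $\omega(x)$. The expected estimated gap is at most $\omega(x)g(x)\le\varepsilon$. By (11), the expected regret of the round, given its action set and the past, is at most $\frac43(\varepsilon+2r)$.

Fix a task with $T_i$ rounds, and let $N_j=2^j$. For each epoch $j$ that it starts, let $\bar r_j=\mathbb E r$ for a fresh action set. For each epoch that it completes, let $\delta_j=\mathbb E\min\{1,\rho^2/\varepsilon\}$.

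The action sets of an epoch are independent of the estimate used in it. So the task's unforced rounds cost at most
$$\frac43\varepsilon T_i+\frac{16}3\sum_{j\text{ started}}N_j\bar r_j. \tag{13}$$
We have $N_0\bar r_0\le1$. For every completed epoch, (12) gives
$$N_{j+1}\bar r_{j+1}\le\frac{\varepsilon N_j}{16}+\frac{N_j\bar r_j}8+16N_j\delta_j .$$
Summing and rearranging,
$$\sum_{j\text{ started}}N_j\bar r_j\lesssim1+\varepsilon T_i+\sum_{j\text{ completed}}N_j\delta_j .$$

Insert this into (13), sum over tasks, and apply Lemma 7. Each completed epoch contains one exchange, so
$$\mathcal R(n)\lesssim\varepsilon n+\frac{\iota^2}\varepsilon\Big(Bk\bar k+d\sum_{m=1}^B\mathbb E\min\{\ell_m,\bar d\}\Big)+Md\iota^2 .$$
The sum is at most $B\bar d$, and it is also bounded by Theorem 2. Since $B\lesssim M\iota$,
$$\mathcal R(n)\lesssim\varepsilon n+\frac{\iota^3}\varepsilon\big(\mathcal R^{\mathrm T}+\mathcal R^{\mathrm S}\big)+Md\iota^2 .$$
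The stated choice of $\varepsilon$ completes the proof. ∎

## D EXTENSIONS

The parameters need not lie exactly in $U$.

**Proposition 3.** *Suppose that $\operatorname{dist}(\theta_i,U)\le\zeta$ for all $i$, with $\zeta$ known. Then Theorem 1 holds with*
$$\mathcal R^{\mathrm S}=d\min\big\{M\bar d,\ q+\sqrt{qM}+nQ\zeta^2\big\}.$$

*Proof.* The assumption $\theta\in U$ was used only in (10). For an exchange after a probe of length $N$, we now have
$$\operatorname{dist}(\mu,FU)^2\le2\lambda+2\|G\|_{\mathrm{op}}\zeta^2\le2\lambda+4N\zeta^2 .$$
The probe lengths sum to at most $n$, so $\mathbb E\alpha_m\le\exp(2+4\eta n\zeta^2)$. The bound in Lemma 5 gains a term $O(\eta nQ\zeta^2)$, and the bound in Theorem 2 gains $O(nQ\zeta^2)$. The rest of the proof is unchanged. ∎

In particular, the regret bound keeps its $\sqrt n$ rate for every $\zeta$, and falls back to the bound for separate learning when the tasks are far from a common subspace.
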